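# From Episodes to Maps: The Exact Amount of Exploration Needed by Tabular Slow Feature Analysis

Claude

*Autonomous unpublished manuscript*

We determine how long an animal must explore before the slowness principle alone produces a spatial code. The animal moves with momentum, following a Langevin equation with smooth coefficients on a torus or box of dimension at least two. Slow Feature Analysis is applied to one trajectory, using an unrestricted lookup table on $M$ cells of equal volume. We consider the limit in which frames are closely spaced but the animal still passes many cells between two frames. Each learned Δ-value converges to the smaller of two numbers: its value for infinite data, and the Δ-value of a half sine wave on the longest stretch of the path that is never revisited. Spatial features therefore replace episodic ones in the order of their slowness, each at a sharp threshold that we compute with its constant. At these thresholds almost no cell has been visited. Bounding the outputs saves a logarithmic factor, and no learner that only recognizes repeated cells can improve on the resulting order.

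## 1 Introduction

Franzius, Sprekeler and Wiskott (2007) showed that Slow Feature Analysis (SFA), followed by sparse coding, can turn the visual input of a simulated rat into place cells and head-direction cells. They explained the SFA stage by two idealizations: the learner may use any function of the animal's configuration, and the exploration is infinitely long. The slow features are then the eigenfunctions of an elliptic operator, with eigenvalues $\Delta_1\le\Delta_2\le\dots$.

These idealizations work against each other. A learner that can assign any value to any view can be slow along its training path without representing space at all. The same authors observed this in their simulations when the path had too few crossings (their section 5.3). How much spatial structure comes from slowness itself, with no help from the network architecture, thus depends on a question about finite data. How much exploration is enough?

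We answer this question for a learner that has no notion of similarity between views. It can only tell whether two frames fall into the same one of $M$ small cells. The animal moves with momentum, and its occupancy density $p$ and velocity statistics may vary smoothly in space. The learner receives $n$ frames at time intervals $\tau$, where $\tau$ is small but the cells are much smaller than the distance covered between frames. Under these assumptions, made precise in section 3, the $j$-th spatial feature appears at

$$n_j=\frac{\sqrt{\Delta_j}}{\pi\,p_{\min}}\;M\tau\,\log(M\tau^2). \tag{1}$$

For $n\sim c\,n_j$ with $c>1$, the $j$-th output and its Δ-value converge to their ideal forms. For $c<1$ the Δ-value converges to $c^2\Delta_j$ instead. Apart from finitely many values of $c$, the output is then concentrated on a vanishing fraction of the animal's history. Since $n_j/M\to0$, the map is learned from far fewer frames than the table has entries.

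Sections 2 and 3 define the problem, section 4 gives three structural theorems, and section 5 presents the results. All proofs are in the appendix. Sections marked with * are technical.

## 2 Slow Feature Analysis

Let $V$ be the configuration space and $\mu$ its volume, normalized to one. Let $p$ be the occupancy density and $\mathbf K(x)$ the matrix of second moments of the velocity at $x$. We write $(\cdot,\cdot)_p$ and $\|\cdot\|_p$ for the scalar product and norm of $L^2(p\mu)$.

**Optimization problem 1 (infinite data):** *Starting from $g_0=1$, successively find orthonormal functions $g_1,g_2,\dots$ that minimize* $\Delta(g)=\int\nabla g^T\mathbf K\nabla g\;p\,d\mu$.

The solutions are the eigenfunctions of $\mathcal D=-p^{-1}\nabla\cdot p\mathbf K\nabla$ with no-flux boundary conditions (Franzius et al., 2007). The eigenvalues are $0=\Delta_0<\Delta_1\le\dots$. For any $g\in L^2$ we set $\Delta(g)=\sum_j\Delta_j(g,g_j)_p^2\in[0,\infty]$.

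Now divide $V$ into cells and let $s_k=s(k\tau)$, $k=1,\dots,n$, be the frames of one trajectory. A signal $y=(y(k))_{k\le n}$ is *admissible* if $y(k)=y(l)$ whenever $s_k$ and $s_l$ share a cell. These are exactly the outputs of lookup tables. Write $\langle\cdot\rangle$ for the average over frames and $\|y\|^2=\langle y^2\rangle$.

**Optimization problem 2 (one trajectory):** *Starting from $y_0=1$, successively find orthonormal admissible signals $y_1,y_2,\dots$ that minimize*

$$\hat\Delta(y)=\frac1n\sum_{k<n}\Big(\frac{y(k+1)-y(k)}{\tau}\Big)^2 .$$

We put $\hat\Delta_j=\hat\Delta(y_j)$. This is linear SFA (Wiskott and Sejnowski, 2002) on the indicator functions of the cells. It is also the eigenvalue problem for the Laplacian of the graph of observed transitions (cf. Mahadevan and Maggioni, 2007; Sprekeler, 2011).

## 3 Model

### Environments

Let $\mathbb T$ be a product of $d\ge2$ circles. The space $V$ is either $\mathbb T$ or the result of folding some of the circles into intervals by identifying $x_i$ with $-x_i$. The ends of the intervals are reflecting walls. A rectangular open field with head direction is the case of two intervals and one circle.

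### Movement patterns

Let $p$ be any smooth positive probability density on $\mathbb T$, and $\mathbf K$ any smooth positive definite tensor field, both invariant under the folding reflections. With $\mathbf S=\mathbf K^{1/2}$ and a standard Brownian motion $\beta$, the animal follows

$$dX=\mathbf S(X)\,w\,dt,\qquad dw=(F(X)-w)\,dt+\sqrt2\,d\beta,\qquad F_j=\frac1p\sum_i\partial_i(p\,S_{ij}). \tag{2}$$

Time is measured in units of the relaxation time of the momentum. The configuration $s(t)$ is the image of $X(t)$ in $V$.

We take the stationary solution $Z=(X,w)$, in which $X$ has density $p$ and $w$ is an independent standard Gaussian vector. The velocity then has second moments $\mathbf K$. Reversing time and the sign of $w$ preserves the law. For constant $p$ and $\mathbf K$, this is a continuous-time version of the simple movement paradigm of Franzius et al. (2007).

### Sampling

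The $M$ cells have equal volume, diameter at most $\varepsilon$, and otherwise arbitrary shape. The exploration lasts $T=n\tau$. We let $T\to\infty$ and assume throughout that, for some fixed $\gamma>0$,

$$\tau\le T^{-\gamma},\qquad \varepsilon\le\tau\,T^{-\gamma},\qquad M\le T^{1/\gamma}. \tag{3}$$

Define

$$\rho=\frac{n}{M\tau}=\frac{T}{M\tau^2},\qquad \kappa=\lim\frac{p_{\min}\,\rho}{\log T}\in[0,\infty],\qquad \theta=\pi^2\kappa^2,$$

where $p_{\min}=\min p$ and the limit is assumed to exist. Near $x$, the path coincides with its other passages about $p(x)\rho$ times per unit time. We write *whp* for "with probability tending to one".

## 4 Theoretical methods*

### 4.1 Episodic signals*

A time interval is *unrevisited* if none of its frames shares a cell with any other frame. A lookup table can take arbitrary values on such an interval.

**Theorem 1** *Let $\kappa<\infty$ and $0<\ell<1/\kappa$. For some $\eta>0$ there are whp at least $T^\eta$ disjoint unrevisited intervals of duration $\ell$.*

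A normalized half sine wave on such an interval has Δ-value $\pi^2/\ell^2+o(1)$. The main task is to show that SFA has no slower way to overfit.

### 4.2 Bounded signals*

A sequence of signals *converges* to $g\in L^2$ if $\|y-\varphi(s)\|\to\|g-\varphi\|_p$ for every continuous $\varphi$. This notion is preserved under Lipschitz maps of the values, and scalar products of convergent sequences converge.

To prove convergence in probability, it suffices to prove almost sure convergence along a further subsequence of any given subsequence. By the Borel–Cantelli lemma, we may choose it so that countably many given whp events eventually hold. The next theorem is meant in this sense.

**Theorem 2** *Let $\rho\to\infty$. Almost surely along such a subsequence, every sequence of admissible signals with $\max|y|$ and $\hat\Delta(y)$ bounded has a convergent subsequence. If such a sequence converges to $g$, then $\Delta(g)\le\liminf\hat\Delta(y)$.*

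### 4.3 Concentrated signals*

An unbounded signal can place its variance on very few frames. The next theorem shows that it must then return almost to zero at regular times.

**Theorem 3** *Let $\kappa>0$, $\ell>1/\kappa$ and $\delta>0$. There is $\alpha>0$ such that whp every admissible $e\ge0$ that vanishes on all but $\alpha n$ frames can be written as $e=z+z'$ with*

$$\hat\Delta(z)\le\hat\Delta(e),\qquad \|z'\|^2\le\delta\big(\|e\|^2+\hat\Delta(e)\big).$$

*Here $z$ vanishes on a set of frames with gaps of duration at most $\ell$, whose first and last members lie within time $\delta$ of the ends of the trajectory.*

For $\delta\le\ell/\pi$, the discrete Wirtinger inequality on each gap gives $\|z\|^2\le(\ell^2/\pi^2+o(1))\hat\Delta(z)$. Hence for every $\theta'<\theta$ there is $\alpha>0$ such that whp all these signals satisfy

$$\hat\Delta(e)\ge\theta'\|e\|^2. \tag{4}$$

## 5 Results

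### 5.1 The transition from episodes to maps

**Theorem 4** *In the model of section 3, fix $j\ge1$. The following limits hold in probability.*

*(a) The Δ-values satisfy*

$$\hat\Delta_j\to\min\{\Delta_j,\ \pi^2\kappa^2\}.$$

*(b) If $\Delta_j<\theta$, then $\|y_j-g(s)\|\to0$ for a normalized eigenfunction $g$ of $\mathcal D$ with eigenvalue $\Delta_j$, which may depend on the data.*

*If also $\kappa<\infty$, the table generalizes in the following sense. On an independent stationary trajectory $s'$, read out the entry of the most recent frame whose cell occurred in training. At any given frame, the difference between this readout and $g(s')$ tends to zero.*

*(c) If $\Delta_j>\theta>0$ and $\theta$ is not an eigenvalue of $\mathcal D$, then $\langle y_j\varphi(s)\rangle\to0$ for every continuous $\varphi$. For each $\delta>0$, the fraction of frames with $|y_j|>\delta$ tends to zero. Moreover, $|y_j|$ is within $o(1)$ in norm of a linear combination of half sine waves on disjoint time intervals of duration $1/\kappa+o(1)$.*

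Formula (1) follows because $n\sim c\,n_j$ gives $\theta=c^2\Delta_j$. For example, take $M\asymp\varepsilon^{-d}$ and $\tau=\varepsilon^a$ with $0<a<1$. Then (3) holds at the threshold, and $n_j\asymp M^{1-a/d}\log M$.

### 5.2 Open field

For $0<\kappa<\infty$, Theorem 1 and the claim in the proof of Theorem 3 show that the duration of the longest unrevisited interval tends to $1/\kappa$. Feature $j$ is learned when this duration falls below $\pi/\sqrt{\Delta_j}$.

In a homogeneous open field, the feature $\cos(\pi x/L_x)$ has Δ-value $\pi^2\langle v^2\rangle/L_x^2$, and the slowest head-direction features have Δ-value $\langle\omega^2\rangle$ (Franzius et al., 2007). Thus position along $x$ is learned when the longest unrevisited episode becomes shorter than one traversal of the room, $L_x/\sqrt{\langle v^2\rangle}$. Head direction is learned when it becomes shorter than half a turn, $\pi/\sqrt{\langle\omega^2\rangle}$.

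### 5.3 Bounded outputs

The logarithm in (1) is caused by outputs of large amplitude. Fix $J\ge1$ with $\Delta_J<\Delta_{J+1}$. The kernel $\Pi(x,x')=\sum_{j=1}^Jg_j(x)g_j(x')$ describes the first $J$ features without a choice of basis. An estimate $\hat\Pi$ is *consistent* if $n^{-2}\sum_{k,l}(\hat\Pi_{kl}-\Pi(s_k,s_l))^2\to0$ in probability.

**Theorem 5** *In the model of section 3 the following hold.*

*(a) Let $\rho\to\infty$ and $B>\max_{j\le J}\sup|g_j|$. Minimize $\sum_{j=1}^J\hat\Delta(y_j)$ over orthonormal admissible signals with zero mean and $|y_j|\le B$. Then $\hat\Pi_{kl}=\sum_jy_j(k)y_j(l)$ is consistent.*

*(b) If $\rho$ is bounded, no estimate that uses only which frames share a cell is consistent.*

## 6 Discussion

For movement with momentum, repeated encounters are enough to produce the ideal slow features. The occupancy, the velocity statistics and the shape of the space enter the threshold only through $\Delta_j$ and $p_{\min}$.

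### Related work

The closest results concern Markov chains observed along one path. Hsu et al. (2017) estimate the spectral gap of a reversible chain on $M$ nearly equiprobable states from about $M$ relaxation times, and show that this is necessary in the worst case. For chains with hidden blocks, Sanders et al. (2020) show that accurate clustering needs $n\gg M$ and exact clustering needs order $M\log M$. Theorems 4 and 5 show a similar logarithmic separation, but with $n\ll M$. There is no conflict with those lower bounds, because our sequence of cells is not a Markov chain and momentum allows interpolation between rare coincidences.

Kernel methods (e.g. Kostic et al., 2024) obtain spectral guarantees through regularization, and Saunshi et al. (2022) show that related objectives can fail without such an inductive bias. Thiel et al. (2004) reconstruct attractors from recurrence plots. Wiskott (2003) found that unconstrained slow signals are harmonic oscillations in time, and Theorem 4(c) is a localized counterpart.

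Two ideas in our argument have well-known precedents. Rare regions without constraints govern the bottom of the spectrum in the theory of Lifshitz tails (Sznitman, 1998), and long unbranched paths govern mixing in sparse random graphs (Fountoulakis and Reed, 2008). The splitting into a convergent and a concentrated part follows the concentration-compactness method (Lions, 1984).

### Future perspectives

We do not treat the hierarchical network, the sparse coding step, or movement without momentum, and we give no convergence rates. The network of Franzius et al. (2007) clips its outputs. Theorem 5 suggests that such a bound shortens the required exploration when it is imposed during learning.

### Conclusion

In this model one learning rule yields episodic codes after short exploration and spatial codes after longer exploration. Equation (1) locates the change for each feature.

## 7 Appendix*

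Put $L=\log T$ and $u=L^{-3}$. Constants $c,C>0$ do not depend on $T$, and the exponent in $L^C$ depends only on $d$. A quantity is *negligible* if it is smaller than every negative power of $T$. Since $F$ is bounded, $w$ has Gaussian tails, so $|w|\le L$ throughout the exploration except with negligible probability. Let $\nu$ be the uniform law on $\mathbb T\times\{|w|\le3L\}$.

### 7.1 Estimates for the movement

**Lemma 1**

*(a) From $z=(x,w)$, the law of $Z(t)$ is within $C(1+|w|^2)e^{-ct}$ of the stationary law in total variation.*

*(b) For $h>0$, the pair $(s(0),s(h))$ has a density, which is continuous in $h$ in $L^1$. As $\mu(O)\to0$, $\mathbb P(s(h)\in O\mid s(0))\to0$, uniformly in $s(0)$ and locally uniformly in $h$.*

*(c) Start from $|w|\le2L$ and let $t\le2u$. Up to negligible error in total variation, $Z(t)$ has a density at most $Ct^{-2d}$, supported in $|w|\le3L$. Its marginal for $s(t)$ has supremum and Lipschitz constant at most $L^Ct^{-2d-2}$.*

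*(d) For cells $c_1,c_2$ and $t\ge\tau$,*

$$\mathbb P(s(0)\in c_1,\ s(t)\in c_2)\le L^CM^{-2}\min(t,1)^{-d}.$$

*For $t\le2u$ the same holds with initial law $\nu$.*

*(e) In a given time interval of fixed duration, whp no two frames share a cell.*

*Proof.* (a), (b) Since $\mathbf S$ is invertible, (2) is controllable and satisfies Hörmander's bracket condition. Its transition density is therefore jointly smooth (Ichihara and Kunita, 1974). Also $1+|w|^2$ is a Lyapunov function, so Harris' theorem gives (a) (Mattingly et al., 2002). The transition density is bounded when $w(0)$ and $w(h)$ are bounded, and both are tight uniformly given $s(0)$. This gives (b).

(c) On $[0,t]$ write

$$\beta(r)=\sqrt t\,\big(\xi_1h_1(r/t)+\xi_2h_2(r/t)\big)+\tilde\beta(r),\qquad h_1(a)=a,\quad h_2(a)=\sqrt3\,a(1-a).$$

Here $\xi\in\mathbb R^{2d}$ is standard Gaussian and independent of $\tilde\beta$. At negligible cost, assume $\sup|\tilde\beta|\le L\sqrt t$ and cut off the density of $\xi$ smoothly between radii $L-1$ and $L$. Then $|w|\le3L$ on $[0,t]$.

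Fix $\tilde\beta$, lift $X$ to $\mathbb R^d$, and put $\Phi(\xi)=(t^{-3/2}X(t),t^{-1/2}w(t))$. Differentiating the integral form of (2) and applying Gronwall's inequality gives

$$D\Phi=\sqrt2\begin{pmatrix}\frac12\mathbf S(x)&\frac{\sqrt3}{6}\mathbf S(x)\\ \mathbf 1&0\end{pmatrix}+O(Lt),\qquad D^2\Phi=O(1).$$

Since $Lt\to0$, $\Phi$ is a uniformly bi-Lipschitz diffeomorphism on the ball. The image density is thus bounded and Lipschitz, with support of diameter $O(L)$. Rescale and average over $\tilde\beta$.

(d) For $t\le2u$, fix $X(0)$ and a noise path with $\sup|\beta|\le1$. On $|w(0)|\le3L$, the map $w(0)\mapsto X(t)/t$ has derivative $\mathbf S(X(0))+O(Lt)$. So $X(t)$ has conditional density at most $Ct^{-d}$. For $t>2u$, apply (c) to the last $u$ time units. Negligible errors are absorbed by (3).

(e) We first show that almost surely, at every time, some coordinate is off the walls and has nonzero velocity. By Girsanov's theorem and $d\ge2$, $w$ never vanishes. A failure therefore requires one coordinate at a wall and another either at a wall or at rest. By Hölder continuity, on a time grid of small mesh $\delta$ these conditions then hold to precision $\delta^{0.9}$ and $\delta^{0.4}$ at some grid point. This has probability $O(\delta^{0.3})$, which tends to zero.

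By compactness there are random $c,t_0>0$ with $\operatorname{dist}(s(t),s(t'))\ge c|t-t'|$ for $|t-t'|\le t_0$. As $\varepsilon\ll\tau$, this excludes short lags. For any fixed $t_1>0$, (d) bounds the expected number of coincidences at lags above $t_1$ by $L^C/(M\tau^2)$. This tends to zero because $1/M\le C\varepsilon^d$. ∎

### 7.2 Encounters with visited cells

Splitting cells into equal parts only enlarges the set of admissible signals. In proving Theorems 2 and 3 we may therefore assume $1\le\rho\le L^2$: a larger $\rho$ can be brought into $[L^2/2,L^2]$, and (3) persists with a smaller $\gamma$. We make this assumption in the present subsection.

For fixed $b>0$, divide the frames as evenly as possible into $N=\lfloor T/b\rfloor$ consecutive *pieces*, and each piece into $\lfloor b/u\rfloor$ *steps*.

We use two further scales $u_2\ll u_1\le u/L$. Both are fixed negative powers of $L$, chosen in Lemma 3. Mark a point in each cell, and divide $V$ into boxes with sides of order $u_2$. A *tile* is the union of the cells whose marks lie in one box. Tiles have diameter $O(u_2)$ and volume of order $u_2^d$. For a union of cells $A$ and a point $x$ in the tile $Q$, put

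$$f_A(x)=\frac{\mu(A\cap Q)}{\rho\tau\,\mu(Q)}=\frac{\#\{\text{cells of }A\text{ in }Q\}}{n\,\mu(Q)}.$$

For a set $U$ of pieces, let $A(U)$ be the union of the cells they visit.

**Lemma 2** *Let $R$ be the union of the cells visited during at most two given time intervals. The following hold whp.*

*(R1) For any given time interval, the number of its frames in each tile is within $nT^{-1/3}$ of its mean. For fixed $h$ and $m=\lfloor h/\tau\rfloor$, the same holds for the number of pairs $(s_k,s_{k+m})$ in each pair of tiles.*

*(R2) At most $nT^{-\gamma/2}$ pairs of frames share a cell.*

*(R3) $\Psi:=\sum_{1\le j\le u_1/\tau}\mathbb P_\nu(s(0)\in R,\ s(j\tau)\in R)\le L^C\rho\tau u_1$. Here $R$ is held fixed, and $C$ does not depend on the choice of $u_1$.*

*Proof.* By Lemma 1(a), the counts in (R1) have variance $O(n^2/T)$. The number of tiles is a power of $L$, so Chebyshev's inequality suffices.

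By Lemma 1(d), the count in (R2) has mean at most $L^Cn((\varepsilon/\tau)^d+\rho\tau)$, and Markov's inequality applies.

For (R3), two independent random pairs of cells agree with probability at most the largest atom of either law. Lemma 1(d) therefore gives

$$\mathbb E\Psi\le\frac{L^C}{M^2}\sum_{j\le u_1/\tau}\sum_{k,l}\min\big(1,\tau\max(j,|k-l|)\big)^{-d}\le\frac{L^Cn}{M^2}\Big(\tau^{-d}\sum_{i\le1/\tau}i^{1-d}+\frac{nu_1}\tau\Big).$$

This is at most $L^C\rho\tau((\varepsilon/\tau)^d+u_1)$. Apply Markov's inequality again. ∎

By (R2), the value of $f_{A(U)}$ on $Q$ is the number of frames of $U$ in $Q$, divided by $n\mu(Q)$, up to a uniform $o(1)$. By (R1), $f_R\le C_0:=2\max p$.

Now fix such an $R$ and run an independent stationary trajectory. Take a deterministic set of steps of total duration $D$. For each step $i$ choose a *target* $A_i\subset R$, a union of cells that may depend on the path up to the preceding frame. The step is a *hit* if one of its frames lies in $A_i$. Put

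$$\Xi_i=\tau\sum_{k\in\text{step }i}f_{A_i}(s_k),\qquad \Xi=\sum_i\Xi_i.$$

**Lemma 3** *Fix $a>0$ and $0<\eta<1/4$. For large $T$, all such choices and all $H\ge0$,*

$$\mathbb P\big(\text{at most }H\text{ hits},\ \Xi\ge aD,\ |w|\le L\text{ throughout}\big)\le2\eta^{-H}e^{-(1-2\eta)a\rho D}.$$

*Proof.* Given $u_1$, choose $u_2$ so small that the marginal densities in Lemma 1(c) vary by $o(1)$ on each tile when $u_1\le t\le2u$. Since $\mu(R)\le\rho\tau$, we get

$$\mathbb P_z(s(t)\in A)=\rho\tau\big(\mathbb E_zf_A(s(t))+o(1)\big), \tag{5}$$

uniformly in these $t$, in $A\subset R$ and in $|w|\le2L$.

Consider a step starting from $|w|\le L$. Count its frames in $A_i$, omitting the first $u/L$ time units. By (5), the mean count is $\rho(\mathbb E_z\Xi_i+o(u))$.

Next we bound the mean number of pairs of counted frames. Lags of at least $u_1$ contribute $O(\rho^2u^2)=o(\rho u)$, by two applications of (5). For shorter lags, Lemma 1(c) bounds the law of the state at the first frame by $L^C\nu$, up to negligible error. These lags contribute at most $(2u/\tau)L^C\Psi\le\rho u\,L^{C'}u_1$, plus a negligible term. Choose $u_1$ so that this is $o(\rho u)$.

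By Bonferroni's inequality, the conditional probability $q_i$ of a hit satisfies

$$q_i\ge\rho\big(\mathbb E[\Xi_i\mid\text{past}]-o(u)\big).$$

Each $\Xi_i$ is $O(u)$. By Azuma's inequality, $\Xi$ exceeds the sum of the conditional means by $\eta aD/2$ with probability at most $e^{-cD/u}$. This is at most $e^{-a\rho D}$, since $\rho u\to0$. Outside this event, the event in the lemma implies $\sum q_i\ge(1-\eta)a\rho D$. Finally, $\eta^{\#\text{hits}}\exp((1-\eta)\sum q_i)$ is a supermartingale, and Markov's inequality gives the bound. ∎

We apply this to a *window* of consecutive pieces of the training path. Its *background* consists of all pieces at time distance more than $L^2$ from it, and $R$ is the set of background cells. By Lemma 1(a), window and background can be replaced by independent copies at negligible cost in total variation. We make this replacement once per window, before taking any union bound.

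### 7.3 Proofs of Theorems

#### Proof of Theorem 1

Choose $\eta>0$ with $(1+\eta)\ell\kappa<1-4\eta$, and put $G=\lceil L^2\rceil$. At the start of the exploration, place $\lfloor T^{1-\eta}\rfloor$ candidate intervals of duration $\ell$, each followed by a gap $G$. They end by an integer time $T_0=O(T^{1-\eta}L^2)$.

A candidate is *alive* at time $t\ge T_0$ if its path lies in $\{p<(1+\eta)p_{\min}\}$ and none of its frames shares a cell with another frame before $t$. Let $N_t$ count the candidates alive at $t$.

The first condition has fixed positive probability by controllability. At $T_0$, the second fails with probability at most $o(1)+L^C\rho T_0/T=o(1)$, by Lemma 1(d,e). The candidates are independent up to negligible error, so whp $N_{T_0}\ge cT^{1-\eta}$.

A candidate meets a given set of $2/\tau$ cells with probability at most $C/(M\tau^2)=C\rho/T$. Fix an integer $r>3/\eta$. A unit interval after $T_0$ then meets $r$ candidates with probability at most $(C\rho T^{-\eta})^r$ plus a negligible term. So whp every interval $[t,t+1)$ with integer $t\ge T_0$ meets fewer than $r$ candidates.

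For integer $t\ge T_0+G$, let $D_t$ count the candidates alive at $t-G$ that are met during $[t,t+1)$. Put

$$x_t=\frac{\min(D_t,r)}{\max(N_{t-G},T^\eta)}\,\mathbf 1\{|w(t-G)|\le L\}.$$

Then $0\le x_t\le rT^{-\eta}$. By Lemma 1(a), the mean of $x_t$ given the path up to $t-G$ is at most $(1+\eta+o(1))\ell p_{\min}\rho/T$.

After these conditional means are subtracted, terms more than $G$ apart are uncorrelated. Their sum has variance $O(GT^{-\eta}L)=o(1)$. Hence whp $\sum_tx_t\le(1-4\eta)L$.

As long as $N_t\ge T^\eta$,

$$N_t-N_{t+1}\le x_tN_{t-G}\le x_t(N_t+rG)=(1+o(1))x_tN_t .$$

The first $G$ time units remove at most $rG$ candidates. Summing the decrements of $\log N_t$ now shows that $N_t\ge T^{3\eta-o(1)}$ up to and including the first time it would fall below $T^\eta$. So it never does. ∎

#### Proof of Theorem 2

Let $|y|\le B$ and $\hat\Delta(y)\le\Lambda$.

**Step 1: $y$ is nearly constant on tiles.** Fix $b,\delta>0$ and take the first half of the pieces as the window. We claim that whp

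$$\frac1n\sum_{k\text{ in }U}f_{A(U')}(s_k)\le\delta \tag{6}$$

whenever a set $U$ of window pieces and a set $U'$ of background pieces share no cell.

A violation requires $\Xi\ge\delta T$ with no hit, and hence $\delta T/C_0\le D\le T$. For fixed $U,U'$, Lemma 3 bounds its probability by $2e^{-c\rho T}$. There are at most $2^N$ choices and $\rho\to\infty$, which proves the claim.

Give weight $\omega_{kl}=1/(n^2\mu(Q))$ to a window frame $k$ and a background frame $l$ in the same tile $Q$, and weight zero to other pairs. By (R1), row and column sums are at most $C/n$.

For a level $\lambda$, apply (6) to the window pieces with $\min y>\lambda$ and the background pieces with $\max y<\lambda$. These share no cell, so their total weight is at most $\delta+o(1)$. Integrate over $\lambda\in[-B,B]$ and repeat with $-y$. By the Cauchy–Schwarz inequality, the oscillation of $y$ on a piece is on average at most $2b\sqrt\Lambda$. Therefore

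$$\sum_{k,l}\omega_{kl}|y(k)-y(l)|\le4B\delta+Cb\sqrt\Lambda+o(1).$$

Each tile contains at least $cn\mu(Q)$ window frames and at least $cn\mu(Q)$ background frames. Only $o(n)$ frames belong to neither. Let $\bar y$ be the function on $V$ that equals the mean of $y$ on each tile. Then

$$\|y-\bar y(s)\|^2\le C\sum_{k,l}\omega_{kl}(y(k)-y(l))^2+o(1).$$

Since $b$ and $\delta$ are arbitrary, $\|y-\bar y(s)\|\to0$ uniformly over the signals considered.

**Step 2: compactness.** Pass to a subsequence on which $\bar y\to g$ weak-* in $L^\infty$ and $\hat\Delta(y)\to\Lambda_0$. For fixed $h$ and $m=\lfloor h/\tau\rfloor$, we have $n^{-1}\sum_k(y(k+m)-y(k))^2\le h^2\hat\Delta(y)$. Step 1, (R1) and Lemma 1(b) turn this into

$$2\|\bar y\|_p^2-2\,\mathbb E[\bar y(s(0))\bar y(s(h))]\le h^2\Lambda_0+o(1). \tag{7}$$

Because $(s(0),s(h))$ has a density, the expectation converges to $\mathbb E[g(s(0))g(s(h))]\le\|g\|_p^2$. Letting $h\to0$ gives $\limsup\|\bar y\|_p\le\|g\|_p$. Thus $\bar y\to g$ in $L^2$, and by (R1), $y$ converges to $g$.

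**Step 3: the Δ-value.** Write $\delta_hg=g(s(h))-g(s(0))$. By (7), $\mathbb E(\delta_hg)^2\le h^2\Lambda_0$.

Let $\varphi$ be a finite combination of eigenfunctions and $\mathcal L$ the generator of (2). Averaging over the Gaussian $w$ sends $\mathcal L\varphi$ to $0$ and $\mathcal L^2\varphi$ to $-\mathcal D\varphi$. Dynkin's formula and time reversal give

$$\mathbb E[\varphi(s(\pm h))\mid s(0)]=\varphi-\tfrac12h^2\mathcal D\varphi+O(h^3).$$

By stationarity, $\mathbb E[\delta_hg\,\delta_h\varphi]=h^2(g,\mathcal D\varphi)_p+O(h^3)$. Since $(\delta_hg)^2\ge2\delta_hg\,\delta_h\varphi-(\delta_h\varphi)^2$, we obtain

$$\Lambda_0\ge2(g,\mathcal D\varphi)_p-(\varphi,\mathcal D\varphi)_p .$$

Taking for $\varphi$ the partial sums of the expansion of $g$ yields $\Lambda_0\ge\Delta(g)$. ∎

#### Proof of Theorem 3

Choose $b<\delta$ and an integer $q$ with $1/\kappa<qb$ and $(q+1)b<\ell$. A *stretch* is a run of $q$ consecutive pieces. A set of frames *touches* a piece if they have a cell in common.

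**Claim.** *For each $\Gamma$ there is $\sigma>0$ such that whp every family of $k\le\sigma N$ stretches touches at least $\Gamma k$ pieces. The first and the last piece each touch at least $\Gamma$ pieces.*

Choose $\eta<1/4$ so that $(1-3\eta)qb\,p_{\min}\rho\ge(1+\eta)L$ for large $T$. Cover the exploration by a bounded number of windows of duration at most $\eta T/2$, with every stretch inside one of them. A fixed fraction of any family consists of disjoint stretches in a single window. After enlarging $\Gamma$, it suffices to treat such families. By Lemma 2, $f_R\ge(1-\eta/2-o(1))p_{\min}$ everywhere.

Fix a family and reveal its steps in temporal order. Keep a set $U$ of background pieces, initially empty, and use the target $R\setminus A(U)$. After each hit, add to $U$ one piece that visits a target cell that was hit. This piece is new. So if the family touches fewer than $\Gamma k$ pieces, there are fewer than $\Gamma k$ hits and $|U|<\Gamma k$ throughout. We bound the probability of this event in two ranges of $k$.

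*Small families: $k\le Nu_2^{2d}$.* Here $f_{A(U)}\le C\Gamma k/(Nu_2^d)=o(1)$, so $\Xi\ge(1-\eta)p_{\min}D$ with $D=(1+o(1))kqb$. Lemma 3 bounds the probability by $2\eta^{-\Gamma k}T^{-(1+\eta)k}$. There are at most $N^k$ families, and the sum over $k\ge1$ tends to zero. The same argument for a single end piece gives a bound $O(e^{-c\rho})$.

*Large families: $Nu_2^{2d}<k\le\sigma N$.* Removing $A(U)$ can now deplete some tiles. For the final $U$, put $O=\{f_{A(U)}>p_{\min}/4\}$. Then $\mu(O)\le C\Gamma k/N$, and every target satisfies $f_{A_i}\ge p_{\min}/2$ outside $O$.

Let $m=\lfloor qb/(3\tau)\rfloor$. Pair each of the first $m$ frames of each stretch with the frame $m$ places later. This gives $km\asymp nk/N$ disjoint pairs. Property (R1) for the window applies to all unions of tiles at once. It shows that at most

$$n\,\mathbb P(s(0)\in O,\ s(m\tau)\in O)+nT^{-1/4}$$

pairs have both members in $O$, where the probability is computed with $O$ held fixed. By Lemma 1(b), this is less than $km/2$ if $\sigma$ is small and $T$ is large.

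At least a seventh of the family's frames therefore lie outside $O$, so $\Xi\ge p_{\min}D/14$. Lemma 3 gives the bound $2\eta^{-\Gamma k}e^{-c\rho k}$. There are at most $(eN/k)^k\le L^{Ck}$ families, and $\rho\ge cL$. The sum again tends to zero, which proves the claim.

**The decomposition.** Put $\alpha=\sigma/2$. Let $a_I$ be the minimum of $e$ on a stretch $I$, and $m_P$ its maximum on a piece $P$. At most $\sigma N$ stretches have $a_I>0$. If $I$ touches $P$, admissibility gives $m_P\ge a_I$. The claim therefore implies

$$\Gamma\,\#\{I:a_I>\lambda\}\le\#\{P:m_P>\lambda\}\qquad\text{for all }\lambda\ge0 .$$

Integrating against $2\lambda\,d\lambda$ gives $\sum_Ia_I^2\le\Gamma^{-1}\sum_Pm_P^2$. The squared minimum on each end piece obeys the same bound.

Choose a minimizing frame in every stretch and in both end pieces, and call these frames *pins*. Bounding $m_P$ by the mean plus the oscillation on $P$ gives

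$$\sum_{\text{pins }k}e(k)^2\le\frac3\Gamma\sum_Pm_P^2\le\frac{C_bT}{\Gamma}\big(\|e\|^2+\hat\Delta(e)\big).$$

Every stretch contains a pin, so consecutive pins are at most $(q+1+o(1))b<\ell$ apart.

Let $z'$ interpolate $e$ linearly between pins and be constant beyond the outermost ones. Put $z=e-z'$. On each gap we have subtracted the mean increment, so $\hat\Delta(z)\le\hat\Delta(e)$. Also $\|z'\|^2\le(2\ell/T)\sum_{\text{pins}}e(k)^2$. Taking $\Gamma$ large completes the proof. ∎

#### Proof of Theorem 4

**Upper bounds.** Evaluate $g_0,\dots,g_j$ at the marked points of the cells. This gives admissible signals $g_i(s_k)+O(\varepsilon)$. Their difference quotients equal the mean of $\nabla g_i^T\mathbf Sw$ over one frame interval, up to $O(\varepsilon/\tau)$. By mean-square continuity and the ergodic theorem, their Gram matrices for $\|\cdot\|^2$ and $\hat\Delta$ converge to the identity and to $\operatorname{diag}(\Delta_i)$. The min–max principle gives $\hat\Delta_j\le\Delta_j+o(1)$.

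If $\kappa<\infty$, take half sine waves on $j+1$ of the intervals in Theorem 1, vanishing at their first and last frames. They are orthogonal for both forms. Letting $\ell\uparrow1/\kappa$ gives $\hat\Delta_j\le\theta+o(1)$. This settles $\kappa=0$, so assume $\kappa>0$ from now on.

**The basic inequality.** Let $y$ be admissible, with $\|y\|=1$ and $\hat\Delta(y)$ bounded. Write $[y]_B$ for $y$ clipped to $[-B,B]$, and $e_B=(|y|-B)_+$.

By Theorem 2, along a subsequence $[y]_B$ converges for every integer $B$. The limits are compatible under clipping and have norm at most one. They therefore equal $[g]_B$ for a single $g$ with $\|g\|_p\le1$.

Since $\langle e_B\rangle\le1/B$, we have $\langle y\varphi(s)\rangle\to(g,\varphi)_p$ for continuous $\varphi$. We call $g$ the *weak limit*. For the same reason, $\langle e_B\rangle\to\int(|g|-B)_+\,p\,d\mu$. It follows that

$$\|e_B\|^2=1-\|[y]_B\|^2-2B\langle e_B\rangle\ \to\ 1-\|g\|_p^2+\|(|g|-B)_+\|_p^2 .$$

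The increments of $[y]_B$ and $y-[y]_B$ have the same sign, so $\hat\Delta(y)\ge\hat\Delta([y]_B)+\hat\Delta(e_B)$. Moreover, $e_B$ is admissible and vanishes on all but $n/B^2$ frames. Apply Theorem 2 to the first term and (4) to the second. Letting $B\to\infty$ and then $\theta'\uparrow\theta$ gives

$$\liminf\hat\Delta(y)\ \ge\ \Delta(g)+\theta\,(1-\|g\|_p^2). \tag{8}$$

If $\theta=\infty$, this means that $\|g\|_p=1$ and the last term is absent.

**(a)** Choose a unit signal $y$ in the span of $y_0,\dots,y_j$ that is orthogonal to $g_0(s),\dots,g_{j-1}(s)$. Then $\hat\Delta(y)\le\hat\Delta_j$, and its weak limit satisfies $\Delta(g)\ge\Delta_j\|g\|_p^2$. So (8) gives $\liminf\hat\Delta_j\ge\min(\Delta_j,\theta)$.

**(b)** Suppose inductively that, along a subsequence, $y_0,\dots,y_{j-1}$ converge to orthonormal eigenfunctions with eigenvalues $\Delta_0,\dots,\Delta_{j-1}$. The weak limit $g$ of $y_j$ is orthogonal to them, so $\Delta(g)\ge\Delta_j\|g\|_p^2$. Since $\hat\Delta_j\to\Delta_j<\theta$, (8) forces $\|g\|_p=1$ and $\Delta(g)=\Delta_j$. Thus $g$ is an eigenfunction, and $y_j$ converges to it.

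For the readout, fix $a,\delta>0$ and consider the last $a/\rho$ time units of the test path. Apply Lemma 3 with all training cells as the target. With probability at least $1-2e^{-ca}-o(1)$, one of these test frames lies in a training cell.

The table differs from $g$ by more than $\delta$ on only $o(n)$ training cells. The probability of meeting one of them in this time is at most $(a/\rho\tau)\,o(n)/M=o(1)$. Finally, $g(s')$ changes by $o(1)$ during this time. Let $a\to\infty$ and $\delta\to0$.

**(c)** By (b), the weak limit $g$ of $y_j$ is orthogonal to all eigenfunctions with eigenvalue below $\theta$. All other eigenvalues exceed $\theta$, so (8) forces $g=0$. Hence $\|[y_j]_B\|\to0$ for each $B$, which proves the first two assertions.

Now let $B\to\infty$, $\ell\downarrow1/\kappa$ and $\delta\downarrow0$ sufficiently slowly, and apply Theorem 3 to $e_B$. We obtain $z$ with $\|z-|y_j|\|\to0$ and $\hat\Delta(z)\le\theta+o(1)$. The two end segments contribute $o(1)$ to $\|z\|^2$.

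On each gap, expand $z$ in discrete sine waves. Each wave has Rayleigh quotient at least $\theta-o(1)$. So all but $o(1)$ of $\|z\|^2$ is carried by waves with quotient $\theta+o(1)$. Higher harmonics have quotient at least $4\theta-o(1)$. The remaining waves are therefore half sine waves on gaps of duration $1/\kappa+o(1)$. ∎

#### Proof of Theorem 5

**(a)** Center and orthonormalize the trial signals built from $g_1,\dots,g_J$ above. They are feasible whp, so the minimum is at most $\sum_{j\le J}\Delta_j+o(1)$.

By Theorem 2, minimizers converge along subsequences to orthonormal functions with zero mean whose Δ-values sum to at most $\sum_{j\le J}\Delta_j$. Since $\Delta_J<\Delta_{J+1}$, these functions span the same space as $g_1,\dots,g_J$. Their kernel is therefore $\Pi$.

**(b)** Fix a small $h>0$ and a frame $k$. Form a second trajectory $\tilde s$ by resampling $Z$ on $[k\tau-h,k\tau+h]$, conditionally on the rest. The two trajectories have the same law.

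By Lemma 1(a,d,e), this interval is unrevisited except with probability $Ch\rho+o(1)$. Choose $h$ so that $Ch\rho\le1/8$. With probability at least $3/4-o(1)$, the interval is then unrevisited in both trajectories, and the learner receives identical data.

A nonzero finite combination of eigenfunctions vanishes only on a null set. Indeed, at almost every zero all its derivatives vanish, hence so does each of its eigencomponents, and unique continuation applies (Aronszajn, 1957).

The points $s_k$ and $\tilde s_k$ are conditionally independent and have densities. So $g_1(s_k)\ne g_1(\tilde s_k)$ almost surely, and $\Pi(s_k,x)\ne\Pi(\tilde s_k,x)$ for almost every $x$. Their joint law does not depend on $T$. By Lemma 1(a), there is thus $\delta>0$ such that

$$\mathbb P\big(|\Pi(s_k,s_l)-\Pi(\tilde s_k,s_l)|>2\delta\big)\ge3/4$$

whenever $|k-l|\tau$ is large.

With probability at least $1/2-o(1)$, the estimate therefore errs by more than $\delta$ on one of the two trajectories. Since they have the same law, the expected fraction of pairs $(k,l)$ with error above $\delta$ is at least $1/4-o(1)$. This rules out consistency. ∎
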